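# Distributionally Robust Optimization Attains Every Bound with Minimal Dependency, up to a Sharp Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Lam showed that distributionally robust optimization (DRO) has excess risk bounds that involve the hypothesis class only through the true loss function, the loss of the best hypothesis. Their proof never uses that this hypothesis is the best. We ask whether a learner that does use it can have better bounds of the same kind, and we determine the possible gain. If any learner attains a bound depending on the true loss alone, then one explicit ambiguity set attains it up to a factor $O(\log n)$, with the same sample size $n$ and confidence. The factor is an absolute constant when the bound is homogeneous or comes from an oracle inequality. In general $\log n$ is sharp: a knockout tournament gains this factor over every oracle inequality, and hence over every class-independent ambiguity set. If the bound may also depend on the distribution, the gain is unbounded.

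## 1 Introduction

We consider risk minimization from iid samples $z_1,\dots,z_n\sim P$ on a space $\mathcal Z$. We identify a hypothesis with its loss function, so a hypothesis class is a set $\mathcal L$ of bounded functions on $\mathcal Z$, with no common bound assumed. Write $P\ell=\mathbb E_P[\ell(z)]$ and let $\hat P$ be the empirical distribution. A *true loss function* is a minimizer $\ell^*$ of $P\ell$ over $\mathcal L$. Given an ambiguity set $\mathcal K$ built from the data, DRO returns

$$\ell_{\rm dro}\in\arg\min_{\ell\in\mathcal L}\ \sup_{Q\in\mathcal K}Q\ell .$$

Zeng and Lam [1] proved that for suitable $\mathcal K$, on every class and with probability at least $1-\delta$,

$$P\ell_{\rm dro}-P\ell^*\le B(\ell^*). \tag{1}$$

For a ball in maximum mean discrepancy (MMD), for example, $B(\ell^*)$ has order $\|\ell^*\|_{\mathcal H}\sqrt{\log(1/\delta)/n}$. No other member of $\mathcal L$ appears in (1). They call this *minimal dependency* on the hypothesis class.

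Their argument proves (1) with any $\ell\in\mathcal L$ in place of $\ell^*$, so it gives an oracle inequality. Minimal dependency asks for less. It requires the learner to compete with a simple loss only when no other loss in the class, however complicated, has smaller risk. A learner that inspects the class might exploit this. Does the optimality of $\ell^*$ permit bounds that DRO cannot reach?

We answer by finding the largest factor by which an arbitrary learner can improve on DRO, for fixed $\delta$.

| Type of bound | Largest gain over DRO |
|---|---|
| Valid as an oracle inequality | $\Theta(1)$ |
| Homogeneous in $\ell^*$, such as a norm | $\Theta(1)$ |
| Taking values in at most $\Lambda$ dyadic scales | $\Theta(\min\{\log n,\log\log\Lambda\})$ |
| General function of $\ell^*$ | $\Theta(\log n)$ |
| Function of $\ell^*$ and $P$ | unbounded |

The upper bounds form a converse to [1]. Whatever method establishes a distribution-free bound with minimal dependency, there is an ambiguity set that covers $P$ and yields the same bound up to the stated factor. The last three rows also separate minimal dependency from oracle inequalities.

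Section 2 reviews related work. Section 3 characterizes the bounds that DRO attains, Section 4 treats learners that use optimality, and Section 5 returns to the norms considered in [1].

## 2 Related Work and Comparisons

### 2.1 Excess Risk Bounds and Optimality of DRO

The analysis in [1] has been extended to parametric centers [2] and to contaminated data [3]. Ambiguity sets defined by general integral probability metrics appear in [4], and sets tailored to the loss class in [5]. These works give guarantees for a chosen ambiguity set. We start from the guarantee of an unknown learner and construct the set.

DRO is also known to be optimal among risk estimates whose probability of underestimation decays at a prescribed exponential rate [6]. There, every competing method must supply an upper confidence bound. Our competitors need only return a hypothesis, and the existence of a confidence region is part of the conclusion.

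### 2.2 Characterizations of Attainable Bounds

Nonuniform learnability has a classical qualitative characterization [7]. In online learning, comparator-dependent regret bounds are studied through offset complexities in [8]. Both concern guarantees against every comparator.

The closest quantitative lower bound we know is due to Yang and Yuan [9, Proposition 2.1]: with Gaussian data, the minimax expected regret of linear optimization over a fixed set is proportional to its Gaussian width. The homogeneous case of our result is a distribution-free, high-probability counterpart. A lower bound of this kind treats one level set of $B$ at a time. The logarithmic factor in our results comes from the interaction between level sets.

### 2.3 Using Optimality of the Comparator

In regression over a fixed large class, well-specified risk can converge faster than misspecified regret [10]. There the comparator is optimal among all measurable predictors, and both rates depend on the class. Here it is optimal only within an arbitrary class, on which the bound may not depend. We know of no earlier comparison between such bounds and oracle inequalities.

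Our upper bound uses the entropy theorem of Rudelson and Vershynin [11]. The matching example uses a standard type of tree-indexed class whose Rademacher average gains a constant at each resolution [12]. Knockout selection under noise goes back at least to [13]. The difficulty here is to run $\log n$ rounds with a constant-factor overhead in data.

## 3 General Results

Fix $n\ge1$ and $0<\delta\le1/4$. Singletons and the suprema below are assumed measurable. Our lower bounds use only finitely supported distributions. The letter $C$ denotes absolute constants, and $\operatorname{osc}\ell=\sup\ell-\inf\ell$.

**Definition 3.1.** A *bound* is a map $B$ from bounded measurable functions to $[0,\infty]$ with $B(\ell+c)=B(\ell)\ge B(0)$ for all $\ell$ and all constants $c$. A *learner* receives a finite class $\mathcal L$ and the sample, and returns a possibly random $\hat\ell\in\mathcal L$. It *attains* $B$ if, for all $\mathcal L$, all $P$ and every true loss $\ell^*$,

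$$\mathbb P\big[P\hat\ell\le P\ell^*+B(\ell^*)\big]\ge1-\delta. \tag{2}$$

It *oracle-attains* $B$ if (2) holds with every $\ell\in\mathcal L$ in place of $\ell^*$.

The two conditions on $B$ are mild. Shifting a whole class by a constant does not affect the excess risk of DRO, so any DRO bound can be replaced by $\inf_cB(\ell+c)$. If $B$ is smallest at some $\ell_0\ne0$, one can subtract $\ell_0$ from all losses. The value $\infty$ encodes assumptions such as $\ell^*\in\mathcal H$.

We first show that no analysis of DRO can benefit from optimality. Call a learner a *ranking rule* if it uses the sample to order all loss functions, without seeing $\mathcal L$, and returns the first member of $\mathcal L$. With fixed tie-breaking, this includes DRO with any class-independent ambiguity set and empirical risk minimization with any class-independent penalty.

**Proposition 3.2.** *A ranking rule that attains $B$ also oracle-attains it.*

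*Proof.* Fix $\mathcal L$, $P$ and $\ell\in\mathcal L$. Let $\mathcal L'$ consist of $\ell$ and all $\ell'\in\mathcal L$ with $P\ell'>P\ell+B(\ell)$. Then $\ell$ is the true loss of $\mathcal L'$, so it is ranked first in $\mathcal L'$ with probability at least $1-\delta$. On this event no such $\ell'$ is first in $\mathcal L$. ∎

Next we associate a distance with $B$. Fix $z_0\in\mathcal Z$ and put

$$\mathcal U_B=\{0\}\cup\Big\{\frac{\ell-\ell(z_0)}{B(\ell)}:\ \ell\text{ nonconstant},\ B(\ell)<\infty\Big\},\qquad D_B(Q,Q')=\sup_{u\in\mathcal U_B}|Qu-Q'u|.$$

With independent uniform signs $\sigma_i$, define

$$R_n(\mathcal U)=\sup_{y_1,\dots,y_n\in\mathcal Z}\mathbb E\sup_{u\in\mathcal U}\sum_{i=1}^n\sigma_iu(y_i),\qquad \tau=\min\Big\{1,\sqrt{\tfrac{\log(1/\delta)}n}\Big\},$$

$$\kappa(B)=\frac{R_n(\mathcal U_B)}n+\tau\sup_{u\in\mathcal U_B}\operatorname{osc}u .$$

Set $\kappa(B)=\infty$ if $B$ vanishes at a nonconstant loss. Note that $\kappa(\rho B)=\kappa(B)/\rho$ for $\rho>0$.

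**Theorem 3.3 (Characterization of DRO Bounds).**

1. *Suppose $\kappa(B)<\infty$ and let $\mathcal K=\{Q:D_B(Q,\hat P)\le4\kappa(B)\}$. For every $P$, with probability at least $1-\delta$, we have $P\in\mathcal K$ and*
$$P\ell_{\rm dro}\le P\ell+8\kappa(B)B(\ell)$$
*simultaneously for all classes that have a DRO solution and all their members $\ell$ with $B(\ell)<\infty$.*
2. *If some learner oracle-attains $B$, then $\kappa(B)\le261$.*

*Proof of part 1.* Since $0\in\mathcal U_B$, symmetrization gives $\mathbb ED_B(P,\hat P)\le4R_n(\mathcal U_B)/n$. If $\tau<1$, McDiarmid's inequality gives $P\in\mathcal K$ with probability at least $1-\delta$. If $\tau=1$, then $D_B\le\kappa(B)$ always. When $P\in\mathcal K$, the argument of [1] gives

$$P\ell_{\rm dro}\le\sup_{Q\in\mathcal K}Q\ell_{\rm dro}\le\sup_{Q\in\mathcal K}Q\ell\le P\ell+B(\ell)\sup_{Q\in\mathcal K}D_B(Q,P)\le P\ell+8\kappa(B)B(\ell).\qquad∎$$

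Part 2 is proved in Appendix B. We shift each loss by an amount proportional to its own bound, so that the oracle inequality forces the learner to find an element of $\mathcal U_B$ correlated with $256n$ random signs. As in no-free-lunch arguments, the sample reveals only $n$ of these signs.

Thus the best multiple of $B$ available to DRO, or through any oracle inequality, lies between $\kappa(B)/261$ and $8\kappa(B)$. It remains to find how large $\kappa(B)$ can be when $B$ is merely attained.

## 4 Learners That Use Optimality

### 4.1 Generalization Bounds Transfer to DRO

Call $B$ *homogeneous* if $B(a\ell)=aB(\ell)$ for all $a>0$. The *scales* of $B$ are the nonempty sets among

$$\mathcal T_j=\{\ell\text{ nonconstant}:2^{j-1}<B(\ell)\le2^j\},\qquad j\in\mathbb Z.$$

**Theorem 4.1 (Universality of DRO).** *Suppose some learner attains $B$, and $B$ has at most $\Lambda\in[1,\infty]$ scales. Then*

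$$\kappa(B)\le C\min\{\log(2n),\ \log\log(16\Lambda)\}.$$

*If $B$ is homogeneous, then $\kappa(B)\le261$.*

We outline the proof here and give it in Appendix C. Within one scale, (2) is already an oracle inequality up to a factor 2. Across scales, the construction behind Theorem 3.3 fails: a loss with a very large bound may become optimal by a margin smaller than that bound, and then (2) demands almost nothing. We therefore build classes in which each candidate distribution gives exactly one loss a negative risk, with margin twice its bound. These classes control the fat-shattering dimension of $\mathcal U_B$ at every resolution. Chaining then costs a constant per resolution.

### 4.2 Sharpness

**Theorem 4.2 (A Logarithmic Gain from Optimality).** *For every $\delta\in(0,1/4]$ there is $c_\delta>0$ with the following property. For all $n$ and $\Lambda$ sufficiently large in terms of $\delta$, there are a finite space $\mathcal Z$ and a bound $B$ with at most $\Lambda$ scales such that some learner attains $B$, but*

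$$\kappa(B)\ge c_\delta\min\{\log n,\ \log\log\Lambda\}.$$

By Section 3, no ranking rule attains $\rho B$, and no learner oracle-attains it, unless $\rho$ has at least this order.

The proof is in Appendix D. We place the members of a tree-indexed class at widely separated scales. The loss with the smallest maximum is then a sufficient answer unless the true loss improves on that maximum by a clear margin. In the latter case, optimality implies that no loss at a larger scale has such a margin. A knockout tournament exploits this gap. Approximate minimization would accumulate an error in each of its $\log n$ rounds, whereas here the true loss wins every round.

### 4.3 Strengths and Limitations

Theorems 3.3 and 4.1 strengthen any attained bound at the cost of the factor $8\kappa(B)$. A guarantee against the optimum of each fixed finite class becomes a guarantee against every comparator, on one event, even for infinite classes chosen after seeing the data. The results are statistical, and the ball for $D_B$ need not be computationally tractable.

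The bound in Theorem 4.2 spans an enormous range of scales, and Theorem 4.1 shows that this is necessary. If the finite values of $B$ on nonconstant losses lie between $n^{-C}$ and $n^C$, then DRO loses only $O(\log\log\log n)$.

### 4.4 Extension to Distribution-Dependent Bounds

One can also consider bounds $B(\ell^*,P)$, which still have minimal dependency on the class. For these, no analogue of Theorem 4.1 holds in general.

**Theorem 4.3 (An Unbounded Gain from Optimality).** *For every $n\ge2$ and $\delta\in(0,1/4]$ there are a finite space, distributions $P_1,\dots,P_N$, and losses $\ell_1,\dots,\ell_N$ with values in $\{-1,0,1\}$, such that the following hold.*

1. *Some learner using only two observations has, on every finite class, zero excess risk with probability at least $1-\delta$ whenever, for some $v$, $P=P_v$ and a true loss has the form $a\ell_v+c$ with $a\ge0$.*
2. *For every learner using $n$ observations on the class $\{\ell_1,\dots,\ell_N\}$, there is $v$ such that, under $P_v$, we have $P_v\hat\ell>P_v\ell_v+1/4$ with probability at least $1/2$.*

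By the proof of Proposition 3.2, every ranking rule therefore has excess risk above $1/4$, with probability at least $1/2$, on some instance covered by part 1.

The construction, in Appendix E, is random. In any one class, only a few pairs $(P_v,\ell_v)$ can satisfy the optimality condition, and any few of the $P_v$ have almost disjoint supports. Whether a large gain is possible for more structured bounds, such as those depending on $P$ through the variance of $\ell^*$, remains open.

## 5 Specialization to MMD and 1-Wasserstein DRO

Let $\|\cdot\|$ be a seminorm that vanishes exactly on constants, with the value $\infty$ allowed. Let $\rho^*$ be the infimum of the $\rho$ for which some learner attains $\rho\|\cdot\|$. Theorems 3.3 and 4.1 give

$$\kappa(\|\cdot\|)/261\ \le\ \rho^*\ \le\ 8\kappa(\|\cdot\|).$$

For MMD with a bounded kernel $k$, take $\|\ell\|=\inf_c\|\ell+c\|_{\mathcal H}$ and let $\Delta=\sup_{z,z'}\|k(z,\cdot)-k(z',\cdot)\|_{\mathcal H}$. The supremum of the oscillation on the unit ball is $\Delta$, and $R_n\le\Delta\sqrt n$. Hence $\rho^*$ has order $\Delta\tau$. When $\log(1/\delta)\le n$, no learner improves the dependence on $n$ and $\delta$ in [1, Theorem 4.1].

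For the Lipschitz seminorm on $[0,1]^d$, symmetrization gives $\kappa\ge\frac14\mathbb EW_1(P,\hat P)$ for every $P$. For uniform $P$, this expectation has order $n^{-1/d}$ when $d\ge3$ and $\sqrt{(\log n)/n}$ when $d=2$ [14, 12]. So the curse of dimensionality in [1, Theorem 5.1] applies to every learner with a bound of that form, whether or not it covers $P$. For $d=2$, the rate $n^{-1/2}$ stated there needs a logarithmic correction.

## References

[1] Y. Zeng and H. Lam. Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. *NeurIPS*, 2022. arXiv:2106.11180.

[2] G. Iyengar, H. Lam and T. Wang. Hedging against complexity: Distributionally robust optimization with parametric approximation. *AISTATS*, 2023.

[3] C. Dellaporta, A. Barp and F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.

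[4] H. Husain. Distributional robustness with IPMs and links to regularization and GANs. *NeurIPS*, 2020.

[5] L. Fang, J. Cheng, G. A. Hanasusanto and Y. Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.

[6] B. Van Parys, P. Mohajerin Esfahani and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 2021.

[7] G. Benedek and A. Itai. Nonuniform learnability. *Journal of Computer and System Sciences*, 1994.

[8] D. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. *NeurIPS*, 2015.

[9] H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

[10] A. Rakhlin, K. Sridharan and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

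[11] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 2006.

[12] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[13] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[14] M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 1984.

[15] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## Appendix A Review of Concentration and Entropy

We use the following standard facts [12, 15].

- If changing the $i$th of several independent inputs changes a function by at most $c_i$, its variance is at most $\frac14\sum c_i^2$.
- If martingale differences lie conditionally in intervals of lengths $r_i$, their sum exceeds $x$ in absolute value with probability at most $2\exp(-2x^2/\sum r_i^2)$ (Azuma–Hoeffding).
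- A convex $L$-Lipschitz function of independent signs is sub-Gaussian about its mean with parameter $CL$ (Talagrand).
- $\mathbb E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/3}$.

A class $F$ *$t$-shatters* $y_1,\dots,y_d$ if there is $s\in\mathbb R^d$ such that for every $\sigma\in\{\pm1\}^d$ some $f\in F$ satisfies $\sigma_i(f(y_i)-s_i)\ge t/2$ for all $i$. Let $\operatorname{fat}(F,t)$ be the largest such $d$. Let $H(F,t)$ be the logarithm of the largest size of a $t$-separated subset of $F$ in $L_2(\mu)$, over all finitely supported probability measures $\mu$.

**Theorem A.1** ([11, Theorem 1.3], with $a=2$). *If $\operatorname{fat}(F,2t)\le\frac12\operatorname{fat}(F,t)$ for all $t>0$, then $H(F,t)\le C\operatorname{fat}(F,ct)$ for all $t>0$, where $c,C>0$ are absolute.*

**Corollary A.2.** *If $\operatorname{fat}(F,t)\le M/t^2$ for all $t>0$, then $H(F,t)\le CM/t^2$ for all $t>0$.*

*Proof.* The class $F'=\prod_{k\ge1}[0,\sqrt{M/k}]$ on $\mathbb N$ has $\operatorname{fat}(F',t)=\lfloor M/t^2\rfloor$. View $F\times F'$ as a class on the disjoint union of the two domains. Its fat-shattering dimension lies between $\lfloor M/t^2\rfloor$ and $2\lfloor M/t^2\rfloor$. Since $4\lfloor x/4\rfloor\le\lfloor x\rfloor$, Theorem A.1 applies to it. Finally, $H(F,t)\le H(F\times F',t)$. ∎

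## Appendix B Proof of Theorem 3.3, Part 2

The claim follows from the next two lemmas, since $261=5+256$.

**Lemma B.1.** *If $B$ is attained, then $\tau\operatorname{osc}\ell\le5B(\ell)$ for every $\ell$. In particular, $B$ is positive on nonconstant losses and $|u|\le5\sqrt n$ for all $u\in\mathcal U_B$.*

*Proof.* Suppose $w=\ell(z)-\ell(z')>5B(\ell)/\tau$. Shift $\ell$ so that $\ell(z)=w/2$ and $\ell(z')=-w/2$. Let $t=0.4\tau$, and let $P_\pm$ put mass $(1\pm t)/2$ on $z$ and the rest on $z'$. Then $P_\pm\ell=\pm tw/2$, and $tw/2>B(\ell)\ge B(0)$.

On the class $\{0,\ell\}$, the learner therefore distinguishes $P_+$ from $P_-$ with both error probabilities at most $\delta$. Hellinger affinity cannot decrease under data processing, so

$$(1-t^2)^n\le4\delta(1-\delta)\le\delta^{1/5},$$

where the last step uses $\delta\le1/4$. But $t^2\le0.16$ gives $(1-t^2)^n\ge e^{-1.1nt^2}\ge\delta^{0.176}$, a contradiction. The last assertion uses $\tau\ge n^{-1/2}$ and $u(z_0)=0$. ∎

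For a set $\mathcal T$ of nonconstant losses on which $0<B<\infty$, let $\mathcal U_B(\mathcal T)$ consist of $0$ and the functions $(\ell-\ell(z_0))/B(\ell)$ with $\ell\in\mathcal T$.

**Lemma B.2.** *Let $\mathcal T$ be closed under adding constants, with $|u|\le5\sqrt n$ on $\mathcal U_B(\mathcal T)$. If a learner oracle-attains $B$ on all finite classes contained in $\mathcal T$, then $R_n(\mathcal U_B(\mathcal T))\le256n$.*

*Proof.* It suffices to bound $R=R_n(\mathcal U)$ for a finite $\mathcal U\subset\mathcal U_B(\mathcal T)$ containing $0$. Choose $n$ points at which the expectation defining $R$ is at least $0.9R$. Repeat each 256 times to obtain $y_1,\dots,y_N$, where $N=256n$. Put

$$X_\sigma(u)=\frac1{2N}\sum_{i=1}^N\sigma_iu(y_i),\qquad M=\mathbb E\max_{u\in\mathcal U}X_\sigma(u).$$

Write each sum of 256 signs as an independent sign times its absolute value. Jensen's inequality over the absolute values gives

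$$2NM\ge0.9\sqrt{256/3}\,R\ge8R.$$

It is therefore enough to show $M<4$. Suppose $M\ge4$.

Let $P_\sigma$ draw a uniform index $i\le N$ and return $y_i$ if $\sigma_i=-1$, and $z_0$ otherwise. With $\bar P=\mathbb EP_\sigma$, we have $P_\sigma u=\bar Pu-X_\sigma(u)$. For each nonzero $u\in\mathcal U$, choose a loss in $\mathcal T$ that gives rise to it, and let $b_u$ be its bound. The function

$$\ell_u=b_u\,(u-\bar Pu+M/2)$$

is a translate of that loss. So $B(\ell_u)=b_u$ and $P_\sigma\ell_u=b_u(M/2-X_\sigma(u))$. Draw $\sigma$ uniformly and run the learner on $\{\ell_u\}$ with data from $P_\sigma$. Call its output $\ell_{\hat u}$.

Flipping one sign changes $\max_uX_\sigma(u)$ by at most $5\sqrt n/N$, so its variance is at most $25n/(4N)<1/40$. With probability at least $39/40$ it exceeds $M-1\ge M/2+1$. In that case some $u$ has $P_\sigma\ell_u+b_u<0$, and the oracle inequality forces the output to have negative risk with probability at least $3/4$. Hence

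$$\mathbb P[X_\sigma(\hat u)>M/2]\ge\tfrac34-\tfrac1{40}. \tag{3}$$

Let $I$ be the set of sampled indices. It is independent of $\sigma$ and has at most $n$ elements. Split $X_\sigma(\hat u)$ into the terms inside and outside $I$.

The first part is at most its maximum over $\mathcal U$, which is nonnegative and has mean at most $R/(2N)\le M/8$. It exceeds $M/4$ with probability at most $1/2$.

Given the sampled indices, their signs and the learner's randomness, the second part has mean zero and variance at most $25n/(4N)$. It exceeds $M/4\ge1$ with probability at most $1/40$. The probability in (3) is thus at most $\frac12+\frac1{40}$, a contradiction. ∎

## Appendix C Proof of Theorem 4.1

Lemma B.1 bounds the second term of $\kappa(B)$ by 5. It remains to bound $R_n(\mathcal U_B)$.

### C.1 Homogeneous Bounds and Single Scales

If $B$ is homogeneous, let $\mathcal T$ be the set of nonconstant losses with $B(\ell)=1$. Then $\mathcal U_B(\mathcal T)=\mathcal U_B$, and on classes inside $\mathcal T$ attainment implies oracle attainment. Lemma B.2 gives $\kappa(B)\le261$.

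For general $B$ and a class inside $\mathcal T_j$, every member $\ell$ satisfies $P\ell^*+B(\ell^*)\le P\ell+2B(\ell)$. Lemma B.2, applied to $2B$, gives

$$R_n(\mathcal U_B(\mathcal T_j))\le512n. \tag{4}$$

### C.2 Shattering Across Scales

**Lemma C.1.** *If $B$ is attained, then $\operatorname{fat}(\mathcal U_B,t)\le160^2n/t^2$ for all $t\ge32$.*

*Proof.* Suppose $y_1,\dots,y_d$ are $t$-shattered, with levels $s_i$ and witnesses $u_\sigma$, and that $d>160^2n/t^2$. None of the $y_i$ is $z_0$. Lemma B.1 gives $|s_i|\le5\sqrt n$ and $t\le10\sqrt n$, so $d>256$.

By Chebyshev's inequality, at least three quarters of all sign vectors satisfy

$$|\langle\sigma,s\rangle|\le10\sqrt{nd}\le td/16 .$$

A Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Select greedily among these vectors, and discard the at most one with $u_\sigma=0$. This gives a set $\Sigma$ with pairwise distances at least $d/4$ and $|\Sigma|\ge\frac34e^{d/8}-1\ge e^{d/9}$.

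Let $a=32/t\le1$. Let $P_\sigma$ put mass $(1-a\sigma_i)/(2d)$ on $y_i$ and the rest on $z_0$. For distinct $\sigma,\sigma'\in\Sigma$,

$$P_{\sigma'}u_\sigma-P_\sigma u_\sigma=\frac a{2d}\Big[\sum_i(\sigma_i-\sigma_i')(u_\sigma(y_i)-s_i)+\langle\sigma-\sigma',s\rangle\Big]\ge\frac a{2d}\Big[\frac{td}4-\frac{td}8\Big]=2 .$$

Let $b_\sigma>0$ be the bound of a loss giving rise to $u_\sigma$, and consider the class of translates

$$\ell_\sigma=b_\sigma(u_\sigma-P_\sigma u_\sigma-2),\qquad\sigma\in\Sigma.$$

Under $P_\sigma$, the loss $\ell_\sigma$ has risk $-2B(\ell_\sigma)$ and every other member has nonnegative risk. So the learner identifies $\sigma$ with probability at least $3/4$.

Let $\bar P$ be the distribution obtained by setting $a=0$. Then $\mathrm{KL}(P_\sigma\|\bar P)\le\sum_z(P_\sigma(z)-\bar P(z))^2/\bar P(z)\le a^2$. Fano's inequality and $n/t^2\ge1/100$ give

$$\frac d{12}\le\frac34\log|\Sigma|\le na^2+\log2\le\frac{1094\,n}{t^2}.$$

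This contradicts $d>160^2n/t^2$. ∎

### C.3 Chaining

Fix $y_1,\dots,y_n$. Let $F\subset\mathbb R^n$ be the restriction of $\mathcal U_B$ to these points, with norm $\|u\|^2=\frac1n\sum u_i^2$. Lemma C.1 and the trivial estimate $\operatorname{fat}(F,t)\le n$ give $\operatorname{fat}(F,t)\le160^2n/t^2$ for all $t>0$.

By Corollary A.2, $F$ has nets of radius $r_j=5\sqrt n\,2^{-j}$ and size at most $e^{C4^j}$. Let $\pi_ju$ be a nearest point of the $j$th net, with $\pi_0u=0$. The maximal inequality for finitely many sub-Gaussian variables gives

$$\mathbb E\sup_u\langle\sigma,\pi_ju-\pi_{j-1}u\rangle\le C\sqrt n\,r_j2^j\le Cn.$$

Hence, for every $J$,

$$\mathbb E\sup_u\langle\sigma,u\rangle\le CJn+\mathbb E\sup_u\langle\sigma,u-\pi_Ju\rangle. \tag{5}$$

If $4^J\ge n$, the last term is at most $nr_J\le5n$.

Suppose instead that $4^J\ge\log(16\Lambda)$. Partition $F$ according to $\pi_Ju$ and a scale from which $u$ arises. There are at most $\Lambda e^{C4^J}$ parts. On each part $\pi_Ju$ is fixed, so the supremum of $\langle\sigma,u-\pi_Ju\rangle$ has mean at most $512n$ by (4). This supremum is convex and $\sqrt n\,r_J$-Lipschitz in $\sigma$. By Talagrand's inequality, the last term of (5) is at most

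$$512n+Cn2^{-J}\sqrt{\log\Lambda+C4^J}\le Cn.$$

Taking the least $J\ge1$ with $4^J\ge\min\{n,\log(16\Lambda)\}$ proves the theorem. ∎

## Appendix D Proof of Theorem 4.2

### D.1 The Bound

Let $J=\lfloor\min\{\log_{64}n,\log_4\log_2\Lambda\}\rfloor$ and $\mathcal Z=\{1,2,3,4\}^J$. In this appendix $z_j$ denotes the $j$th symbol of $z$. Words of length less than $J$ are called *nodes*. For a measure $\mu$ and a word $w$, $\mu(w)$ is the mass of the points beginning with $w$.

Let $\chi(1)=\chi(2)=1$ and $\chi(3)=\chi(4)=-1$. Enumerate all assignments of signs to nodes as $s_1,\dots,s_K$, where $K=2^{(4^J-1)/3}\le\Lambda$. Define

$$h_{k,j}(z)=s_k(z_1\cdots z_{j-1})\chi(z_j),\qquad g_k=\sum_{j=1}^J2^{-j}h_{k,j}.$$

Each $g_k$ satisfies $|g_k|\le1$, has oscillation $2-2^{1-J}$, and has mean zero under the uniform distribution.

Let $\varepsilon=A/\sqrt n$, where $A\ge2$ will depend only on $\delta$, and let $\lambda_k=n^{k-K}$. Set

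$$B(\lambda_kg_k+c)=4\varepsilon\lambda_k,\qquad B(c)=0\qquad(c\in\mathbb R),$$

and $B=\infty$ elsewhere. This is well defined because the $\lambda_kg_k$ have distinct positive oscillations. It has at most $K$ scales.

Place $n$ points so that each element of $\mathcal Z$ receives at least $n4^{-J}/2$ of them. Each node of length $j-1$ then has at least $n4^{1-j}/2$ points below it. The signs at different nodes can be chosen separately, so

$$R_n(\{g_k\})\ge\sum_{j=1}^J2^{-j}4^{j-1}\sqrt{n4^{1-j}/6}\ge J\sqrt n/5 .$$

Subtracting $g_k(z_0)$ from $g_k$ lowers this by at most $\sqrt n$. Thus $\kappa(B)\ge(J/5-1)/(4A)$, which has the required order. It remains to attain $B$.

### D.2 The Tournament

**Lemma D.1.** *Let $A$, and then $n$, be large enough in terms of $\delta$. There is a procedure that receives a set $E\subset\{1,\dots,K\}$, numbers $(c_k)_{k\in E}$ and at most $n/2$ observations from $P$, and has the following property. Write $V_k=c_k-Pg_k$. If some $k^*\in E$ satisfies*

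$$V_{k^*}>4\varepsilon,\qquad V_k\le\varepsilon\quad\text{for all }k\in E\text{ with }k>k^*, \tag{6}$$

*then the procedure returns $k^*$ with probability at least $1-\delta/2$.*

*Proof.* **Preparing the data.** Independently replace each observation by a uniform point with probability $1/2$. The resulting law $\mu$ satisfies $Pg_k=2\mu g_k$ and $\mu(w)\ge4^{-J}/2$ for every word $w$.

Form disjoint batches $S_0,\dots,S_{J-1}$ of sizes $n_m=\lfloor2^{-m-2}n\rfloor\ge2^{-m-3}n$. Let $\hat\mu$ be the empirical law of $S_0$. For $m\ge1$ and a node $w$, put

$$b_{m,w}=1+\lfloor n_m\hat\mu(w)/8\rfloor .$$

Let $p_m(\cdot\mid w)$ be the empirical law of the next symbol among the first $b_{m,w}$ observations of $S_m$ that begin with $w$. The procedure returns nothing if there are too few.

For $1\le i\le J$, define a distribution $\mu_i$ as follows. Draw the first $i$ symbols from $\hat\mu$. For each $j>i$, draw symbol $j$ from $p_{j-i}(\cdot\mid z_1\cdots z_{j-1})$.

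**The rounds.** An *$i$-cell* is a maximal set of indices that share $h_{k,1},\dots,h_{k,i}$. There is one $0$-cell, the $J$-cells are singletons, and each $(i-1)$-cell consists of $2^{4^{i-1}}$ $i$-cells.

A $J$-cell nominates its index if that index lies in $E$. In rounds $i=J,J-1,\dots,1$, each $(i-1)$-cell examines the nominees of its $i$-cells. It nominates the largest such $k$ with

$$c_k-2\mu_ig_k>2\varepsilon, \tag{7}$$

if there is one. The procedure returns the nominee of the $0$-cell, if any.

**Independence of the rounds.** Generate the batches $S_m$, $m\ge1$, as follows. Attach to each pair $(m,w)$ an infinite iid list of symbols with law $\mu(\cdot\mid w)$. The lists are independent of one another and of $S_0$. Each observation starts at the empty word and repeatedly appends the next unused symbol from the list at its current node. This produces batches with the correct law.

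We analyze the ideal procedure that computes $p_m(\cdot\mid w)$ from the first $b_{m,w}$ entries of the list, whether or not they were observed. Note that $n_m\mu(w)\ge n8^{-J}/8\ge\sqrt n/8$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ uniformly in $P$:

- $\mu(w)/2\le\hat\mu(w)\le2\mu(w)$ for every node $w$;
- every $S_m$ has at least $n_m\mu(w)/2$ observations beginning with $w$, for every node $w$.

The first event depends only on $S_0$ and, for large $n$, implies

$$n_m\mu(w)/16\le b_{m,w}\le n_m\mu(w)/2. \tag{8}$$

On both events, the ideal and actual procedures agree.

In the ideal procedure, the list at $(m,w)$ is used only in round $|w|+1-m$. Therefore, given $S_0$, the lists used in a round are independent of the nominees entering that round.

**The error in one round.** Condition on an $S_0$ satisfying (8) and on the lists used before round $i$. Let $k$ be a nominee examined by the $(i-1)$-cell containing $k^*$. Write $g_k=G+f$, where $G=\sum_{j<i}2^{-j}h_{k^*,j}$ and $|f|\le2^{1-i}$. Define

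$$f^{(J)}=f,\qquad f^{(j-1)}(w)=\sum_xp_{j-i}(x\mid w)f^{(j)}(wx)\quad(|w|=j-1,\ j>i).$$

Then $\mu_if=\hat\mu f^{(i)}$, so

$$\mu_ig_k-\mu g_k=(\hat\mu-\mu)G+(\hat\mu-\mu)f^{(i)}+\sum_{j>i}\big(\mu f^{(j-1)}-\mu f^{(j)}\big). \tag{9}$$

Let $\Delta_j=\sum_{|w|=j}|\hat\mu(w)-\mu(w)|$. For every such $i$ and $k$, the first two terms of (9) have total absolute value at most

$$W=\sum_{j=1}^J2^{-j}|(\hat\mu-\mu)h_{k^*,j}|+\max_{1\le j\le J}2^{1-j}\Delta_j .$$

We have $\mathbb E\Delta_j\le2^j/\sqrt{n_0}$ and, by bounded differences, $\operatorname{Var}\Delta_j\le1/n_0$. Averaging over $S_0$ therefore gives

$$\mathbb EW\le\frac1{\sqrt{n_0}}+\frac2{\sqrt{n_0}}+\sum_j2^{1-j}\,\mathbb E|\Delta_j-\mathbb E\Delta_j|\le\frac5{\sqrt{n_0}}\le\frac{15}{\sqrt n}.$$

Hence $\mathbb P[W>\varepsilon/4]\le60/A$.

The $j$th summand in (9) equals

$$\sum_{|w|=j-1}\mu(w)\sum_x\big(p_{j-i}(x\mid w)-\mu(x\mid w)\big)f^{(j)}(wx).$$

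The function $f^{(j)}$ depends only on lists at nodes of length at least $j$. Revealing the list entries from the longest nodes to the shortest thus makes the sum in (9) a martingale.

Below a node $w$ of length $j-1$, the oscillation of $f$ is at most $2^{2-j}$, and so is that of $f^{(j)}$. Each of the $b_{j-i,w}$ entries at $w$ therefore contributes a difference with range at most $2^{2-j}\mu(w)/b_{j-i,w}$. By (8), the squared ranges sum to at most

$$\sum_{j>i}\sum_{|w|=j-1}\frac{4^{2-j}\mu(w)^2}{b_{j-i,w}}\le\sum_{j>i}\frac{256\cdot4^{-j}}{n_{j-i}}\le\frac{2^{11}4^{-i}}n .$$

So the martingale exceeds $\varepsilon/4$ in absolute value with conditional probability at most $2\exp(-2^{-14}A^24^i)$.

**Conclusion.** In round $i$, the cell of $k^*$ examines at most $2^{4^{i-1}}$ nominees. Outside an event of probability

$$o(1)+\frac{60}A+\sum_{i\ge1}2^{4^{i-1}+1}\exp(-2^{-14}A^24^i),$$

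all these nominees, in all rounds, satisfy $|2\mu_ig_k-Pg_k|\le\varepsilon$. This probability is at most $\delta/2$ for large $A$ and $n$. By (6), $k^*$ then passes (7) in every round, and every larger nominee it meets fails. So $k^*$ is returned. ∎

### D.3 The Learner

Given $\mathcal L$, let $\beta=\min_{\ell\in\mathcal L}\max_z\ell(z)$, attained by $\ell^\circ$. Let $E$ be the set of $k$ for which $\mathcal L$ contains a translate of $\lambda_kg_k$, and let $\ell_k$ be the lowest such translate. Define $c_k$ by $\ell_k=\beta+\lambda_k(g_k-c_k)$, so that

$$V_k=c_k-Pg_k=(\beta-P\ell_k)/\lambda_k .$$

Run the tournament, and let $\hat P'$ be the empirical law of the remaining, unmodified observations. If the tournament returns $\hat k$ and $c_{\hat k}-\hat P'g_{\hat k}\ge\varepsilon$, output $\ell_{\hat k}$. Otherwise output $\ell^\circ$.

By independence and Chebyshev's inequality, any returned $\hat k$ satisfies $|(\hat P'-P)g_{\hat k}|\le\varepsilon$, except with probability $2/A^2\le\delta/2$ for large $A$. On this event, either output satisfies $P\hat\ell\le\beta$. We check (2) when $B(\ell^*)$ is finite.

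- If $\ell^*$ is constant, then $\beta\le P\ell^*$, and the excess risk is zero.
- If $\ell^*=\ell_{k^*}$ and $V_{k^*}\le4\varepsilon$, the excess risk is at most $\lambda_{k^*}V_{k^*}\le B(\ell^*)$.
- Suppose $\ell^*=\ell_{k^*}$ and $V_{k^*}>4\varepsilon$. For $k\in E$ with $k>k^*$, the optimality of $\ell^*$ gives
$$\lambda_kV_k=\beta-P\ell_k\le\max_z\ell^*(z)-P\ell^*\le2\lambda_{k^*}\le2\lambda_k/n\le\varepsilon\lambda_k .$$
So (6) holds. Outside a further event of probability $\delta/2$, the tournament returns $k^*$. It passes the final test, and the excess risk is zero.

The learner therefore attains $B$. ∎

## Appendix E Proof of Theorem 4.3

Let $\alpha=\delta/2$ and $s=\lceil8n/\alpha\rceil$. For a large integer $q$, put

$$\mathcal Z=\{1,\dots,s\}\times\{1,\dots,q\},\qquad N=q^{2n},\qquad t=\lceil\log^2q\rceil .$$

Draw independent uniform words $x_1,\dots,x_N\in\{1,\dots,q\}^s$. Let $G_v=\{(i,x_v(i)):i\le s\}$, and let $P_v$ be uniform on $G_v$. Set $\ell_v=0$ on $G_v$. At each other point, independently, set $\ell_v=-1$ with probability $1/20$ and $\ell_v=1$ otherwise.

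We show that the following three properties hold with probability tending to one as $q\to\infty$.

**(a)** *Every nonempty set of at most $t$ indices has a member $v$ such that $G_v$ shares at most $\alpha s$ points with the union of the other members' graphs.*

Suppose this fails for a set of $r$ indices, and reveal their words in order. In a group of two or more equal entries in one coordinate, at least half repeat an earlier entry. So at least $\alpha sr/2\ge4nr$ entries are repeats. Each entry is a repeat with conditional probability at most $t/q$. The failure probability is therefore at most

$$\sum_{r\ge2}N^r2^{sr}(t/q)^{4nr}=\sum_{r\ge2}\big(2^st^{4n}q^{-2n}\big)^r\to0 .$$

By (a), any two graphs share at most $\alpha s$ points. Removing members one at a time also shows that any set of at most $t$ indices admits pairwise disjoint sets $D_v\subset G_v$ with $|D_v|\ge(1-\alpha)s$.

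**(b)** *Every set of $t$ indices contains a pair $v,w$ with $P_v\ell_w<0$ and $P_w\ell_v<0$.*

Condition on words satisfying (a), and fix $t$ indices with their sets $D_v$. For a pair $v,w$, consider the event that $\ell_w=-1$ on $D_v\setminus G_w$ and $\ell_v=-1$ on $D_w\setminus G_v$. It has probability at least $20^{-2s}$, and it makes both risks at most $-(1-2\alpha)+\alpha<0$. These events are independent across pairs because the $D_v$ are disjoint. The failure probability is at most $N^t\exp\big(-20^{-2s}\binom t2\big)\to0$.

**(c)** *For every set $I$ of at most $n$ coordinates, every $x\in\{1,\dots,q\}^I$ and every $w$, at least half of the indices $v$ with $x_v|_I=x$ satisfy $P_v\ell_w>1/4$.*

By Hoeffding's inequality and a union bound, with probability tending to one, every $\ell_w$ equals $1$ on at least $0.9q$ points of every row $\{i\}\times\{1,\dots,q\}$. Fix $(I,x,w)$, and condition on $x_w$ and on an $\ell_w$ with this property.

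Each $v\ne w$ matches $x$ independently with probability $q^{-|I|}$. Given a match, the expected fraction of $G_v$ on which $\ell_w\ne1$ is at most $n/s+0.1<1/8$. With conditional probability at least $2/3$ this fraction is below $3/8$, and then $P_v\ell_w>1/4$.

Let $m=(N-1)q^{-|I|}\ge q^n/2$. By Chernoff's inequality, except with probability $2e^{-m/C}$, at least $0.6m$ matching indices $v\ne w$ satisfy $P_v\ell_w>1/4$ and at most $0.4m$ do not. For large $q$, the index $v=w$ cannot change the majority. A union bound over the at most $2^sq^nN$ triples proves (c).

Fix a realization satisfying (a), (b) and (c).

**Proof of part 2.** Draw $v$ uniformly. The sample reveals $x_v$ on at most $n$ coordinates, and the posterior law of $v$ is uniform on the matching indices. By (c), whichever $\ell_w$ the learner returns, $P_v\ell_w>1/4$ with posterior probability at least $1/2$. Since $P_v\ell_v=0$, averaging gives the claim for some $v$.

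**Proof of part 1.** Given a finite class $\mathcal L$, call $v$ *active* if some minimizer of the $P_v$-risk over $\mathcal L$ has the form $a_v\ell_v+c_v$ with $a_v>0$. This can be determined without data. If $v$ and $w$ are both active, optimality gives

$$a_wP_v\ell_w+c_w\ge c_v,\qquad a_vP_w\ell_v+c_v\ge c_w .$$

Adding these shows that $P_v\ell_w$ and $P_w\ell_v$ are not both negative. By (b), fewer than $t$ indices are active. By (a), they admit disjoint sets $D_w$ as above.

If both observations lie in the same $D_w$, the learner returns $a_w\ell_w+c_w$. Otherwise it returns the smallest constant loss in $\mathcal L$, or any member if there is none.

Suppose $P=P_v$ and a true loss has the form $a\ell_v+c$ with $a\ge0$. If $v$ is active, both observations lie in $D_v$ with probability at least $(1-\alpha)^2\ge1-\delta$, and the output is then optimal. If $v$ is not active, then $a=0$, so the smallest constant loss is optimal. An error then requires the second observation to lie in the same $D_w$ as the first, with $w\ne v$. This has probability at most $\alpha\le\delta$, because $|G_v\cap G_w|\le\alpha s$. ∎
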